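# Typical Local Solutions of the 0/1-Loss Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the 0/1-loss support vector machine (SVM) usually return local solutions, which Zhang, Xiu and Qi recently paired with the local solutions of a sparse dual problem. We ask how well a solution drawn uniformly from all local solutions classifies. We answer this for two Gaussian classes $N(\pm\beta\mathbf d,I_n)$ with $\|\mathbf d\|=1$, when $n\to\infty$ and the sample size is at least a fixed power of $n$. The test error converges to $\Phi(-\sqrt{(\beta^2-2)_+})$, whereas the Bayes error is $\Phi(-\beta)$. Thus, for $\beta^2\le2$, almost all local solutions are no better than guessing, however large the sample is. For $\beta^2>2$, almost all of them are informative and lose exactly two units of squared signal. In the latter case we also count the local solutions, prove that their multipliers are asymptotically exponential, and determine how often a sample is a support vector. These results hold with high probability over the data.

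## 1 Introduction

Given samples $\mathbf x_i\in\mathbb R^n$ with labels $y_i\in\{-1,1\}$, $i\in[m]$, the 0/1-loss SVM is
$$
\min_{\mathbf z=[\mathbf w;b]}\ \frac12\|\mathbf w\|^2+\lambda\sum_{i=1}^m\ell_{0/1}\big(1-y_i(\langle\mathbf w,\mathbf x_i\rangle+b)\big),\tag{$P_{0/1}$}
$$
where $\lambda>0$ and $\ell_{0/1}$ is the indicator of $(0,\infty)$. Zhang, Xiu and Qi [1] associate with it the sparse dual problem
$$
\min_{\boldsymbol\alpha\ge0,\ \langle\mathbf y,\boldsymbol\alpha\rangle=0}\ \frac12\Big\|\sum_i\alpha_iy_i\mathbf x_i\Big\|^2-\sum_i\alpha_i+\mu\|\boldsymbol\alpha\|_0,\qquad\mu>0.\tag{$D_{0/1}$}
$$
They match local solutions of the two problems in *locally nice pairs*, for which $\mathbf w=\sum_i\alpha_iy_i\mathbf x_i$. Their theory describes one pair at a time. This paper studies the collection of all pairs.

### 1.1 Literature review and motivation

Local solutions computed by the method of [2] classify well in experiments. Remark 4 of [1] suggests that locally nice solutions have statistical properties yet to be found. Remark 7 there lists the pairs of a four-point example and calls the samples that are most often support vectors the *most relevant samples*, leaving their characterization open. That definition implicitly puts the uniform distribution on the local solutions. It leads to our *typicality question*: how well does a uniformly chosen local solution classify?

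Several lines of work are close to this question.

Support sets of SVMs can be enumerated [3]. There are also worst-case bounds on the number of solutions that violate a given number of constraints [4, 5, 6]. These bounds do not identify the typical solution.

The event that every point of a sample of size $s$ is a support vector is studied in [7, 8]. For isotropic Gaussian features it becomes likely when $n$ is of order $s\log s$. We need the same event for $s\approx n$, where it is exponentially rare, and we need the law of the data conditioned on it.

Kac–Rice methods give exponential growth rates for expected numbers of local optima of smooth random objectives [9, 10, 11]. For a nonsmooth problem in fixed dimension, [12] proves that the expected number of spurious minimizers grows at least polynomially with the sample size, and that such minimizers exist with nonvanishing probability. These works do not cover the discontinuous objective $(P_{0/1})$. We know of no earlier result on the accuracy of its typical local solutions.

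### 1.2 Main contributions

Throughout, the data are independent copies of
$$
\mathbf x=\beta y\,\mathbf d+\boldsymbol\xi,\qquad y\text{ uniform on }\{-1,1\},\quad\boldsymbol\xi\sim N(0,I_n)\text{ independent of }y,
$$
where $\|\mathbf d\|=1$ and $\beta>0$ is fixed. We let $n\to\infty$ with $m\ge n^C$ for a sufficiently large constant $C$. No upper bound on $m$ is needed.

(i) Almost all local solutions have test error $\Phi(-\sqrt{(\beta^2-2)_+})+o(1)$, and they violate the margin on asymptotically half of the samples (Theorem 5.3). For instance, a Bayes error of $2.3\%$ ($\beta=2$) corresponds to a typical error of $7.9\%$. A Bayes error of $7.9\%$ ($\beta=\sqrt2$) corresponds to $50\%$.

(ii) For $\beta^2>2$ there are $\binom m{n+1}(2\pi\beta^2)^{-n/2}e^{o(n)}$ local solutions. If $m\ge n^{C\log n}$, we determine their number up to a factor $1+o(1)$ (Theorem 5.2).

(iii) For $\beta^2>2$ the normalized multipliers of a typical solution are asymptotically exponential. We also compute the average relevance of samples as a function of their signed distance to the Bayes hyperplane (Theorem 6.1).

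The threshold $2$ is the second moment of the exponential distribution, and it enters through the dual variables.

The proofs use three earlier ideas. The first is the nearest-point description of SVMs [13]. The second is the representation of minimum-norm affine weights as regression coefficients, familiar from portfolio theory [14]. The third is that, on a simplex, a normalized second moment above $2$ is produced by a few very large coordinates [15].

Section 2 reduces local solutions to sets of samples. Sections 3 and 4 study a single such set. Section 5 passes to all local solutions, Section 6 treats relevance, and Section 7 concludes.

**Notation.** $\Phi$ and $\phi$ are the standard normal distribution function and density. $V_k$ is the volume of the unit ball of $\mathbb R^k$. The symbol $\chi_\nu$ denotes a chi variable with $\nu$ degrees of freedom, and $\boldsymbol\omega$ an independent uniform unit vector. Positive constants $c,C$ may change from line to line. They depend only on $\beta$ and on quantities fixed in the statement being proved. We always take $n$ large. The *score* of sample $i$ is $y_i\langle\mathbf x_i,\mathbf d\rangle$.

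## 2 Local Solutions and Full Sets

We discard the constant classifiers $\mathbf w=0$ and write $N$ for the number of remaining local solutions of $(P_{0/1})$. Almost surely, any $n+1$ samples are affinely independent. The minimizer in the next definition is therefore unique.

**Definition 2.1.** Let $T\subseteq[m]$ contain both labels, with $|T|\le n+1$. Let $\mathbf a\in\mathbb R^T$ minimize $\|\sum_{i\in T}a_iy_i\mathbf x_i\|$ subject only to the condition that its entries sum to $1$ on each class. We call $T$ *full* if $\mathbf a>0$.

For a full set, put
$$
\mathbf v=\sum_{i\in T}a_iy_i\mathbf x_i\ne0,\qquad\mathbf w=\frac{2\mathbf v}{\|\mathbf v\|^2},\qquad\boldsymbol\alpha=\frac{2\mathbf a}{\|\mathbf v\|^2},\tag{1}
$$
extending $\boldsymbol\alpha$ by zeros. By optimality, $\mathbf v$ is orthogonal to all differences within a class of $T$. Since $\langle\mathbf w,\mathbf v\rangle=2$, there is a unique $b$ with $y_i(\langle\mathbf w,\mathbf x_i\rangle+b)=1$ on $T$.

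**Lemma 2.2.** *Almost surely, (1) puts the full sets in bijection with the local solutions of $(P_{0/1})$ having $\mathbf w\ne0$, and with the corresponding locally nice pairs.*

**Proof.** We use three facts from [1, Lemmas 3.2, 3.3 and Theorem 3.4].

- A primal point is a local solution exactly when it solves the hard-margin SVM on the samples whose margin constraints it satisfies.
- A dual point is a local solution exactly when it solves the hard-margin dual on its own support.
- Each dual local solution and its associated primal point form a locally nice pair.

Hence local solutions with $\mathbf w\neq0$ are described by the KKT conditions: $\mathbf w=\sum\alpha_iy_i\mathbf x_i$, $\boldsymbol\alpha\ge0$, $\langle\mathbf y,\boldsymbol\alpha\rangle=0$, and equality in the margin constraints on the support of $\boldsymbol\alpha$.

Almost surely at most $n+1$ margin constraints hold with equality, because $n+1$ of them determine $\mathbf z$ and the other samples are independent with a density. After normalization, the KKT conditions say precisely that the support is full and that (1) holds.

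Finally, suppose that full sets $T,T'$ give the same $\mathbf w$ and that $i\in T\setminus T'$. Then $\langle\mathbf w,\mathbf x_i-\mathbf x_l\rangle=\pm2$ for some $l\ne i$. This is a null event, since $T'$ determines $\mathbf w$. $\square$

In particular, the local solutions do not depend on $\lambda$ or $\mu$.

## 3 Distribution of the Dual Solution

Consider a single sample of size
$$
s=n+1-j,\qquad0\le j\le n/2,\qquad k:=s-2.
$$
In this section we condition on its labels, with class sizes $s_\pm\ge1$. Let $\bar{\mathbf x}_\pm$ be the class means, and let $\bar{\mathbf x}$ and $\bar y$ be the overall means. The matrix $X$ with rows $y_i\mathbf x_i^\top$ has independent $N(\beta\mathbf d,I_n)$ rows.

Set $a_i^0=1/s_{y_i}$ and $\sigma^2=\|\mathbf a^0\|^2=1/s_++1/s_-\ge4/s$. Let the columns of $U\in\mathbb R^{s\times k}$ be an orthonormal basis of the vectors that sum to zero on each class. Since $\mathbf a^0$, $\mathbf y$ and the columns of $U$ are mutually orthogonal, the three objects
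$$
\mathbf h:=X^\top\mathbf a^0=\bar{\mathbf x}_+-\bar{\mathbf x}_-\sim N(2\beta\mathbf d,\sigma^2I),\qquad\bar{\mathbf x}\sim N(\beta\bar y\mathbf d,I/s),\qquad G:=U^\top X
$$
are independent, and $G$ is standard Gaussian. Let $P$ be the projection onto the row space of $G$. The minimizer in Definition 2.1 satisfies
$$
\mathbf a=\mathbf a^0+U\boldsymbol\gamma,\qquad\boldsymbol\gamma=-(GG^\top)^{-1}G\mathbf h,\qquad\mathbf v=(I-P)\mathbf h.\tag{2}
$$
The sample is full when $\mathbf a$ lies in the product $\Delta$ of the two open probability simplices.

**Lemma 3.1.** *Let $\mathbf p\in\mathbb R^n$ be a function of $P$ and of variables independent of $G$. Given $P$ and those variables, $(GG^\top)^{-1}G\mathbf p$ has the law of $\|P\mathbf p\|\,\boldsymbol\omega/\chi_{j+2}$.*

**Proof.** Given $P$, express $G$ in an orthonormal basis of its row space. By the linear Blaschke–Petkantschin formula [16, Theorem 7.2.1], the resulting $k\times k$ matrix $B$ has density proportional to
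$$
|\det B|^{j+1}\exp(-\|B\|_F^2/2).\tag{3}
$$
The vector in question is $B^{-\top}P\mathbf p$, and it is spherically symmetric. The density (3) is invariant under transposition, so $B^\top B$ is Wishart with $n$ degrees of freedom. For such a matrix and a fixed unit vector $\mathbf e$, we have $1/(\mathbf e^\top(B^\top B)^{-1}\mathbf e)\sim\chi^2_{n-k+1}$ [17, Theorem 3.2.12]. Here $n-k+1=j+2$. $\square$

Define
$$
u=\|P\mathbf d\|^2,\qquad\psi=\frac k4\|\mathbf a\|^2,\qquad\vartheta=\frac{\|\boldsymbol\gamma\|^2}{\|\mathbf a\|^2},\qquad H(\psi,u)=\frac u\psi e^{-\beta^2u/\psi},\qquad D_k=\frac{(k/4)^{k/2}}{V_k}.
$$
On $\Delta$ we have $1/2\le\psi\le n$ and $1-\vartheta=\sigma^2/\|\mathbf a\|^2\ge2/s$. Densities of $\mathbf a$ refer to $k$-dimensional volume, and $\mathrm B$ denotes the beta function.

**Lemma 3.2.** *(i) The joint density of $(\mathbf a,u)$ is*
$$
f(\mathbf a,u)=D_k\,H(\psi,u)^{k/2}\,\frac{W\,(1-u)^{(j-1)/2}}{u\,\mathrm B(k/2,(j+1)/2)},\tag{4}
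$$
*where $0\le W\le n^{C(j+1)}$. For $j=0$, we have exactly $W=1-\vartheta+\vartheta\beta^2u/\psi$.*

*(ii) Let $\mathsf G=N(2\beta\vartheta P\mathbf d,\sigma^2\vartheta P)$. Given $P$ and $\mathbf a\in\Delta$, the law of $P\mathbf h$ has a density relative to $\mathsf G$ whose $L^2(\mathsf G)$ norm is at most $n^{C(j+1)}$.*

**Proof.** Put $t=\|P\mathbf h\|^2/\|\boldsymbol\gamma\|^2$. By Lemma 3.1, the density of $\boldsymbol\gamma$ given $(P,\mathbf h)$ is
$$
\frac{t^{j/2+1}e^{-t/2}}{k\,2^{j/2}\,\Gamma(j/2+1)\,V_k\|\boldsymbol\gamma\|^k}.
$$
Given $P$, we have $P\mathbf h\sim N(2\beta P\mathbf d,\sigma^2P)$. Completing the square shows that multiplying this law by $e^{-t/2}$ gives $\mathsf G$ times the constant $\vartheta^{k/2}\exp(-2\beta^2u/\|\mathbf a\|^2)$. Since $u\sim\mathrm{Beta}(k/2,(j+1)/2)$, we obtain (4) with
$$
W=\frac{\mathbb E_{\mathsf G}\,t^{j/2+1}}{k\,2^{j/2}\,\Gamma(j/2+1)}.
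$$
Under $\mathsf G$, the variable $t$ is the squared norm of a Gaussian vector in $\mathbb R^k$ with coordinate variance $1-\vartheta$ and with mean of squared length $k\vartheta\beta^2u/\psi$. This gives $W$ for $j=0$. It also gives $\mathbb E_{\mathsf G}t^p\le(Cn)^p$ for $p\le n$, which proves (i).

The density in (ii) is $t^{j/2+1}/\mathbb E_{\mathsf G}t^{j/2+1}$. Its norm is bounded by the same moment estimate, Jensen's inequality and $\mathbb E_{\mathsf G}t\ge k(1-\vartheta)\ge1$. $\square$

The next lemma describes the samples once the multipliers are known.

**Lemma 3.3.** *Let $\mathbf p=\mathbf d$ or $\mathbf p=\mathbf h$. Then*
$$
y_i\langle\mathbf x_i-\bar{\mathbf x}_{y_i},\mathbf p\rangle=-\frac{\langle P\mathbf h,\mathbf p\rangle}{\|\boldsymbol\gamma\|^2}(a_i-a_i^0)+(U\boldsymbol\zeta)_i,\tag{5}
$$
*where, given $(\mathbf h,P,\mathbf a)$, the vector $\boldsymbol\zeta$ is spherically symmetric in $\boldsymbol\gamma^\perp$. If $j=o(n)$ and $\delta>0$ is fixed, then*
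$$
\big|\,\|\boldsymbol\zeta\|/\sqrt n-\|P\mathbf p\|\,\big|\le\delta\|\mathbf p\|
$$
*with conditional probability at least $1-e^{-cn}$.*

**Proof.** The left side of (5) is $(UG\mathbf p)_i$, and $G^\top\boldsymbol\gamma=-P\mathbf h$. So (5) holds with $\boldsymbol\zeta$ the component of $G\mathbf p$ orthogonal to $\boldsymbol\gamma$.

The map $\boldsymbol\gamma\mapsto B^\top\boldsymbol\gamma$ has Jacobian $|\det B|$. By (3) and the area formula, the conditional law of $B$ is therefore the standard Gaussian law conditioned on $B^\top\boldsymbol\gamma=-P\mathbf h$ and reweighted by $|\det B|^{j+2}$.

Choose left and right orthonormal bases whose first vectors are parallel to $\boldsymbol\gamma$ and $P\mathbf h$, respectively. The first row of $B$ is then fixed and has only its first entry nonzero. The rest of the first column is a standard Gaussian vector $\mathbf g\in\mathbb R^{k-1}$. The remaining square block $B_1$ is independent of $\mathbf g$, with Gaussian density reweighted by $|\det B_1|^{j+2}$. Thus $B_1^\top B_1$ is Wishart with $(k-1)+(j+2)=n$ degrees of freedom.

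It follows that $\boldsymbol\zeta$ has the law of $p_1\mathbf g+p_2\chi_n\boldsymbol\omega$, where $p_1^2+p_2^2=\|P\mathbf p\|^2$. Gaussian concentration completes the proof. $\square$

## 4 Characterization of a Full Sample

### 4.1 The probability of being full

The labels are now random again. For $1\le L\le\infty$, let $q_s^L$ be the probability that a sample of size $s$ is full and satisfies $\max_ia_i\le L/n$. We omit $L=\infty$ and $s=n+1$ from the notation. In particular, $q$ is the probability that $n+1$ samples form a full set.

The function $H(\psi,\cdot)$ has a unique maximum on $[0,1]$, at $u_\psi=\min\{1,\psi/\beta^2\}$. Denote the maximum value by $M(\psi)$. Then $M$ is nonincreasing, and for $\psi\ge1/2$ and $r\ge1$,
$$
\frac c\psi\le M(\psi)\le\frac1\psi,\qquad M(r\psi)\ge\frac{M(\psi)}r,\qquad M(\psi)=\frac1{e\beta^2}\ \text{ if }\psi\le\beta^2.\tag{6}
$$
Let $I_s^L$ be the average over the labels of
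$$
D_k\int_{\Delta\cap\{\max a_i\le L/n\}}M(\psi)^{k/2}\,d\mathbf a,
$$
taken to be zero when a class is empty. On $\Delta$, the marginal density $f(\mathbf a)$ satisfies
$$
f(\mathbf a)\le n^{C(j+1)}D_kM(\psi)^{k/2},\qquad\text{and}\qquad f(\mathbf a)\ge n^{-C}D_kM(\psi)^{k/2}\ \text{ if }j=0.\tag{7}
$$
For the upper bound, use $H^{k/2}/u\le CMH^{k/2-1}$ in (4). For the lower bound, integrate (4) over $(1-1/k)u_\psi\le u\le u_\psi$.

We have $\operatorname{vol}\Delta=\sqrt{s_+s_-}/((s_+-1)!(s_--1)!)$, so Stirling's formula gives
$$
D_k\operatorname{vol}\Delta=(1+o(1))\sqrt{\frac{s_+s_-}2}\binom k{s_+-1}\Big(\frac e{8\pi}\Big)^{k/2}.\tag{8}
$$

Let $\mathsf R$ be the probability law on pairs $(\mathbf y,\mathbf a)$ that is proportional to counting measure on the labels times volume on $\Delta$. By (8), deviations of $s_+/s$ from $1/2$ by a fixed amount have $\mathsf R$-probability at most $e^{-cn}$. Given the labels, $\mathsf R$ is realized by
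$$
a_i=E_i\Big/\sum_{l:\,y_l=y_i}E_l,\qquad E_i\text{ independent exponential variables of mean }1.\tag{9}
$$
Since $\mathbb EE_i^2=2$ and all moments of $E_i$ are finite,
$$
\mathsf R(|\psi-2|>\delta)=o(n^{-p})\qquad\text{for all fixed }\delta,p>0.\tag{10}
$$

**Lemma 4.1.** *(i) We have $q\ge e^{-Cn}$.*

*(ii) For $1\le j\le n/2$ and $L\ge1$, we have $I^L_{n+1-j}\le n^{Cj}I^L$ and $q^L_{n+1-j}\le n^{Cj}q^L$.*

*(iii) If $L=C_0\log n$ with $C_0$ large, then $q^L=(1-o(1))q$. If $L=\sqrt{\log n}$, then $q^L\ge q\exp(-n/\log^3n)$.*

**Proof.** Part (i) follows from (7), (8) and (10).

(ii) Add a sample with label $+1$, and map $(\mathbf a_+,\mathbf a_-,t)$ with $0<t<1/n$ to $((1-t)\mathbf a_+,t,\mathbf a_-)$. This map preserves the bound $L/n$ and has Jacobian at least $c$. It does not increase $\|\mathbf a\|$, because $\|\mathbf a_+\|^2\ge1/n$. By (6) and $D_{k+1}\ge cD_k$, we get $I_s^L\le n^CI_{s+1}^L$. Iterate this inequality and apply (7).

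(iii) Take $s=n+1$, and let $\mathsf M$ be $\mathsf R$ reweighted by $M(\psi)^{k/2}$. By (6) and (10), $\mathsf M(\psi>C)\le e^{-n}$ for large $C$. Note that $\psi\le C$ implies $s_\pm\ge cn$.

Given such labels, $\mathsf M$ is a mixture of uniform laws on the convex sets $\Delta\cap\{\psi\le t\}$. Under each of these laws, $a_i\ge0$ has mean $1/s_{y_i}$ by symmetry. A nonnegative log-concave variable has an exponential tail on the scale of its mean, so
$$
\mathsf M(na_i>t\mid\mathbf y)\le Ce^{-ct}.
$$
Together with (7), this proves the first assertion.

For the second, let $J=\{i:na_i>L/2\}$. By the tail bound and Markov's inequality, with $\mathsf M$-probability at least $1/2$ we have $\sum_{J}a_i\le\eta:=Ce^{-cL}$, and hence $|J|\le n\eta$. Fix $J$ and $\mathbf a_J$, delete these coordinates, and rescale each class to have sum $1$. The rescaling expands volume, leaves all entries at most $L/n$, and multiplies $\psi$ by at most $(1-\eta)^{-2}$. Using (6), integrating over $\mathbf a_J$ and summing over $J$, we obtain
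$$
I\le e^{Cn\eta}\sum_{j\le n\eta}n^{C(j+1)}I^L_{n+1-j}\le e^{Cn\eta\log n}I^L.
$$
Since $\eta\log n=o(\log^{-3}n)$, the assertion follows from (7). $\square$

### 4.2 The size of the multipliers

For the rest of this section, assume $j\le n/\log^3n$. Then $n^{C(j+1)}=e^{o(n/\log n)}$. We call an event *negligible* if its intersection with the event that the sample is full has probability at most $qe^{-cn}$. By Lemma 4.1(ii), any event whose conditional probability given $(\mathbf y,\mathbf a)$ is at most $e^{-cn}$ is negligible.

**Lemma 4.2.** *For large $C$ and each fixed $\delta>0$, the following events are negligible:*
$$
\psi>C,\qquad|u-u_\psi|>\delta,\qquad|\langle P\mathbf h,\mathbf d\rangle-2\beta\vartheta u|>\delta,\qquad\psi<\min\{\beta^2,2\}-\delta.
$$

**Proof.** The first event is handled by (6)–(8) and Lemma 4.1(i). We may therefore assume $\psi\le C$, and hence $\sigma^2\le C/n$.

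On the second event, compactness gives $H\le(1-c)M$, so the upper bound in (7) gains a factor $e^{-cn}$. For the third event, apply Lemma 3.2(ii), a Gaussian tail bound and the Cauchy–Schwarz inequality.

For the fourth, put $\psi_2=\min\{\beta^2,2\}$ and $\psi_1=\psi_2-\delta$. Since $M$ is constant below $\psi_2$, it suffices to show that
$$
\mathsf R(\psi\le\psi_1\mid\mathbf y)\le e^{-cn}\,\mathsf R(\psi\le\psi_2\mid\mathbf y).
$$
We may suppose that the left side is positive. Then $k\sigma^2/4<2$, so $s_\pm>k/8$ and $\mathbb E_{\mathsf R}(\psi\mid\mathbf y)\le k\sigma^2/2<4$.

The function $\Lambda(t)=\log\mathsf R(\sqrt\psi\le t\mid\mathbf y)$ is concave by the Brunn–Minkowski inequality, and $\Lambda(\sqrt8)\ge-\log2$ by Markov's inequality. Moreover $\Lambda(\sqrt{\psi_1})\le-cn$. This follows from (9), from $\sigma^2\ge4/s$, and from the exponential bounds for the upper tail of $\sum E_i$ and the lower tail of $\sum E_i^2$ in each class.

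Write $\sqrt{\psi_2}=(1-r)\sqrt{\psi_1}+r\sqrt8$ with $r\in(0,1)$ fixed. Concavity gives
$$
\Lambda(\sqrt{\psi_1})-\Lambda(\sqrt{\psi_2})\le r\Lambda(\sqrt{\psi_1})+\log2\le-cn.\qquad\square
$$

When $\beta^2>2$, we must also exclude $\psi>2+\delta$. A few very large multipliers can produce this event, but they force the corresponding samples to have very negative scores.

**Lemma 4.3.** *Let $\beta^2>2$, and fix $\delta,C_1>0$.*

*(i) For $j=0$, we have $\mathbb P(\text{full},\ \psi>2+\delta)=o(q)$ and*
$$
q=(1+o(1))\,\beta^2\sqrt{\frac n{2\beta^2-4}}\;(2\pi\beta^2)^{-n/2}.\tag{11}
$$

*(ii) We have $\mathbb P\big(\text{full},\ \psi>2+\delta,\ \max_i|\langle\mathbf x_i,\mathbf d\rangle|\le C_1\log n\big)\le qe^{-cn/\log n}$.*

**Proof.** By (6) and (10), $M(\psi)$ equals its maximum with $\mathsf R$-probability at least $1/2$. Thus (7) and Lemma 4.1(ii) give, for every event $\mathcal E$ determined by $(\mathbf y,\mathbf a)$,
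$$
\mathbb P(\text{full},\ \mathcal E)\le n^{C(j+1)}q\,\mathsf R(\mathcal E).\tag{12}
$$

(i) The first assertion follows from (10) and (12). For the second, substitute $\kappa=\beta^2u/\psi$ in (4). Then $H=(e\beta^2)^{-1}\kappa e^{1-\kappa}$, and $W=1$ at $\kappa=1$. Uniformly for $\psi$ near $2$, Laplace's method gives
$$
f(\mathbf a)=(1+o(1))\,D_k(e\beta^2)^{-k/2}\sqrt{\frac2{1-\psi/\beta^2}}.\tag{13}
$$
By (8), (10) and (12),
$$
q=(1+o(1))\frac{(8\pi\beta^2)^{-(n-1)/2}}{2^{n+1}\sqrt{1-2/\beta^2}}\sum_l\binom{n+1}l\binom{n-1}{l-1}\sqrt{l(n+1-l)}.
$$
The sum is $(1+o(1))\frac n2\binom{2n}n$, by Vandermonde's identity and concentration of the hypergeometric law. This gives (11).

(ii) Let $K=C_2\log n$, with $C_2$ to be chosen, and let $r=1/(2K)$. Then
$$
\mathbb E\exp\big(rE_i^2\mathbf 1_{E_i\le K}\big)\le1+2r+Cr^2.
$$
Hence $\sum_iE_i^2\mathbf 1_{E_i\le K}\le(2+\delta/4)s$ except with probability $e^{-cn/\log n}$.

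Let $\mathbf g$ keep those entries of $\mathbf a-\mathbf a^0$ that exceed $K/n$, and be zero elsewhere. Outside an event of $\mathsf R$-probability $e^{-cn}$, the class sizes and the denominators in (9) are within any prescribed relative error of $s/2$. In that case $\psi>2+\delta$ forces $\sum_iE_i^2>(2+\delta/2)s$. By (12), after discarding probability $qe^{-cn/\log n}$, we may therefore assume
$$
\|\mathbf g\|^2\ge c/n\qquad\text{and}\qquad\vartheta\ge1/3.
$$
By Lemma 4.2 we may also assume $\langle P\mathbf h,\mathbf d\rangle/\|\boldsymbol\gamma\|^2\ge c_1n$, where $c_1$ does not depend on $C_2$.

Multiply (5), with $\mathbf p=\mathbf d$, by $g_i$ and sum over $i$. Since $\|\mathbf g\|_1\le n\|\mathbf g\|^2/K$, the bound on the scores yields
$$
c_1n\|\mathbf g\|^2\le\frac{2C_1}{C_2}\,n\|\mathbf g\|^2+|\langle\mathbf g,U\boldsymbol\zeta\rangle|.
$$
Take $C_2=4C_1/c_1$. Then $|\langle\mathbf g,U\boldsymbol\zeta\rangle|\ge c\sqrt n\,\|\mathbf g\|$. As $\mathbf g$ is determined by $(\mathbf y,\mathbf a)$, Lemma 3.3 shows that this event is negligible. $\square$

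### 4.3 The classifier and its support vectors

Write $\boldsymbol\theta=\mathbf w/\|\mathbf w\|$, $\varepsilon=1/\|\mathbf w\|$ and $\tau=-b/\|\mathbf w\|$. Put
$$
\beta_*=\sqrt{(\beta^2-2)_+},\qquad S=\beta+\frac{\sqrt2Z-E}\beta,
$$
where $Z$ is standard normal and $E$ is an independent exponential variable of mean $1$.

Fix $\delta>0$ and a bounded Lipschitz function $F:\mathbb R^2\to\mathbb R$. We call a full sample *typical* if
$$
|\varepsilon-\beta_*|\le\delta,\qquad|\beta\langle\boldsymbol\theta,\mathbf d\rangle-\beta_*|\le\delta,\qquad|\tau|\le\delta,\tag{14}
$$
and if, when $\beta^2>2$,
$$
\Big|\frac1s\sum_iF\big(s_{y_i}a_i,\ y_i\langle\mathbf x_i,\mathbf d\rangle\big)-\mathbb EF(E,S)\Big|\le\delta.\tag{15}
$$

**Proposition 4.4.** *For $j=0$, a sample is full but not typical with probability $o(q)$. For $j\le n/\log^3n$ and fixed $C_1$, it is full, not typical, and has all scores in $[-C_1\log n,C_1\log n]$ with probability at most $qe^{-cn/\log n}$.*

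**Proof.** We write $\approx$ for equality up to an arbitrarily small fixed error, outside negligible events and, when $\beta^2>2$, outside an event $\{\psi>2+\delta'\}$. Lemma 4.3 gives both required bounds for the latter event. By Lemma 4.2, we have $u\approx\min\{1,2/\beta^2\}$ and $\sigma^2\le C/n$.

By (2), $\mathbf v=2\beta(I-P)\mathbf d+\sigma\mathbf g$. Given $P$, the vector $\mathbf g$ is standard Gaussian on a space of dimension $j+1=o(n)$ and is independent of $\mathbf a$. Hence $\sigma\|\mathbf g\|\approx0$, and
$$
\varepsilon=\frac{\|\mathbf v\|}2\approx\beta\sqrt{1-u}\approx\beta_*,\qquad\beta\langle\boldsymbol\theta,\mathbf d\rangle=\varepsilon-\frac\sigma2\langle\boldsymbol\theta,\mathbf g\rangle\approx\varepsilon.
$$
Averaging the equalities $\langle\boldsymbol\theta,\mathbf x_i\rangle=\tau+y_i\varepsilon$ gives $\tau=\langle\boldsymbol\theta,\bar{\mathbf x}\rangle-\bar y\varepsilon$. Given the labels, $\bar{\mathbf x}$ is independent of $(\mathbf h,G)$. Thus $\tau\approx\bar y(\beta\langle\boldsymbol\theta,\mathbf d\rangle-\varepsilon)\approx0$, which proves (14).

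Now let $\beta^2>2$. By (12), $s_\pm/n\approx1/2$. Since $\psi\approx2$, we have $\vartheta\approx1/2$, $n\|\boldsymbol\gamma\|^2\approx4$ and $\langle P\mathbf h,\mathbf d\rangle\approx2/\beta$. Also $\langle\mathbf v,\mathbf d\rangle\approx2\beta-4/\beta$ and $\langle\bar{\mathbf x},\mathbf d\rangle\approx0$. Therefore
$$
\pm\langle\bar{\mathbf x}_\pm,\mathbf d\rangle\approx\tfrac12\langle\mathbf h,\mathbf d\rangle\approx\beta-1/\beta.
$$

In (5) with $\mathbf p=\mathbf d$, the vector $U\boldsymbol\zeta$ is spherically symmetric in a subspace of codimension three, and $\|\boldsymbol\zeta\|/\sqrt n\approx\sqrt2/\beta$. We can realize its direction by projecting a standard Gaussian vector $(Z_i)$ that is independent of $(\mathbf y,\mathbf a)$. Then (5) becomes
$$
y_i\langle\mathbf x_i,\mathbf d\rangle\approx\beta+\frac{\sqrt2Z_i-s_{y_i}a_i}\beta
$$
in mean square over $i$. To obtain (15), apply Hoeffding's inequality first to the $Z_i$, and then, through (9) and (12), to the $E_i$. $\square$

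## 5 From One Sample to All Local Solutions

Proposition 4.4 bounds the expected number of atypical solutions. To compare it with $N$, we need a lower bound on $N$ that holds with high probability.

**Lemma 5.1.** *Let $L=\sqrt{\log n}$ or $L=C_0\log n$. If $m\ge\exp(CL^2)$ with $C$ large, then*
$$
N\ge(1-o_{\mathbb P}(1))\binom m{n+1}q^L.
$$

**Proof.** *Step 1: truncation.* For a sample of size $n+1$, let $\mathcal A$ be the event that it is full and
$$
\max_ia_i\le L/n,\qquad s_\pm\ge cn,\qquad\|X\|_{\rm op}\le C\sqrt n,\qquad\max_i|\langle\mathbf x_i-\bar{\mathbf x}_{y_i},\mathbf h\rangle|\le CL.
$$
We claim that $\mathbb P(\mathcal A)=(1-o(1))q^L$ for suitable constants. By Lemma 4.1, $q^L\ge qe^{-o(n)}\ge e^{-Cn}$. Thus Lemma 4.2 handles the second condition, and the Gaussian tail bound for the operator norm handles the third.

The first three conditions give $\|\mathbf h\|\le C$ and $\langle P\mathbf h,\mathbf h\rangle=\|G^\top\boldsymbol\gamma\|^2\le Cn\|\boldsymbol\gamma\|^2$. So the first term on the right of (5), with $\mathbf p=\mathbf h$, is $O(L)$. By Lemma 3.3, the second term is $O(\|\mathbf h\|\sqrt{\log n})$ for all $i$, with conditional probability $1-o(1)$. This proves the claim.

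*Step 2: fixing some of the samples.* We show that, for every index set $J$ of size $j\ge1$,
$$
\mathbb P\big(\mathcal A\mid(\mathbf x_i,y_i)_{i\in J}\big)\le\exp(CjL^2)\,q^L.\tag{16}
$$
Put $\eta=jL^2/n$. Since $q^L\ge e^{-Cn}$, we may assume that $\eta$ is below a small constant. Condition also on the other labels, assuming $s_\pm\ge cn$. Primes refer to the sample with $J$ removed.

Let $A_\pm$ be the sums of $a_i$ over the two classes of $J$. Outside $J$, write $a_i=(1-A_{y_i})/s'_{y_i}+(U'\tilde{\boldsymbol\gamma})_i$. Then
$$
X^\top\mathbf a=\mathbf p+G'^\top\tilde{\boldsymbol\gamma},\qquad\mathbf p=\mathbf h'+\sum_{i\in J}a_iy_i(\mathbf x_i-\bar{\mathbf x}'_{y_i}).
$$
Minimizing first over $\tilde{\boldsymbol\gamma}$ shows that the optimal $\mathbf a_J$ minimizes $\|(I-P')\mathbf p\|$. It is therefore determined by $P'$, $\bar{\mathbf x}'_\pm$ and the fixed samples. Given these, Lemma 3.1 shows that $\tilde{\boldsymbol\gamma}$ has the law of $\|P'\mathbf p\|\boldsymbol\omega/\chi_{j+2}$. Comparison with $\mathbf a_J=0$ gives
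$$
\|P'\mathbf p\|^2\ge\|\mathbf p\|^2-\|(I-P')\mathbf h'\|^2\ge\|P'\mathbf h'\|^2+2\langle\mathbf h',\mathbf p-\mathbf h'\rangle.
$$

On $\mathcal A$, both $\mathbf h'-\mathbf h$ and $\mathbf p-\mathbf h'$ are combinations of the vectors $\mathbf x_i-\bar{\mathbf x}_{y_i}$, $i\in J$, with coefficients $O(L/n)$. Any such combination has norm $O(\sqrt\eta)$ by the operator norm bound, and has inner product $O(\eta)$ with $\mathbf h$. Moreover $0\le A_\pm\le\eta$ on $\mathcal A$. Since $L\to\infty$, it follows that $\mathcal A$ implies
$$
\|P'\mathbf p\|^2\ge\|P'\mathbf h'\|^2-C\eta\qquad\text{and}\qquad\tilde{\boldsymbol\gamma}\in(1+\eta)\mathcal K,
$$
where $\mathcal K=\{\boldsymbol\gamma:0<(\mathbf a^0)'+U'\boldsymbol\gamma\le L/n\}$. This set is convex and contains the origin.

The variable $\|P'\mathbf h'\|^2$ stochastically dominates $(4/n)\chi^2_{k'}$. For a small enough constant $c_0$, it is therefore below $c_0$ with probability at most $q^L$. Otherwise $\mathcal A$ implies $\|P'\mathbf p\|\ge(1-C\eta)\|P'\mathbf h'\|$. Hence the conditional probability of $\mathcal A$ is at most
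$$
q^L+\mathbb P\big(\boldsymbol\gamma'\in(1+C\eta)\mathcal K\big),
$$
where $\boldsymbol\gamma'$ is the vector (2) of the reduced sample and has the law of $\|P'\mathbf h'\|\boldsymbol\omega/\chi_{j+2}$.

Given $\|\mathbf h'\|$, the vector $\|P'\mathbf h'\|\boldsymbol\omega$ is distributed as $k'\le n-2$ coordinates of a uniform point on a sphere in $\mathbb R^n$. Its density is radially nonincreasing, and so is that of the scale mixture $\boldsymbol\gamma'$. Consequently
$$
\mathbb P\big(\boldsymbol\gamma'\in(1+C\eta)\mathcal K\big)\le(1+C\eta)^n\,\mathbb P(\boldsymbol\gamma'\in\mathcal K).
$$
Averaged over the other labels, the last probability is at most $q^L_{n+1-j}\le n^{Cj}q^L$. Since $L^2\ge\log n$, this proves (16).

*Step 3: the variance.* Let $N_{\mathcal A}$ count the subsets of $[m]$ of size $n+1$ that satisfy $\mathcal A$. Two independent uniform subsets of this size share $j$ elements with probability at most $((n+1)^2/m)^j$. By Step 1 and (16),
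$$
\frac{\operatorname{Var}N_{\mathcal A}}{(\mathbb EN_{\mathcal A})^2}\le2\sum_{j\ge1}\Big(\frac{(n+1)^2e^{CL^2}}m\Big)^j=o(1).
$$
Chebyshev's inequality and $N\ge N_{\mathcal A}$ finish the proof. $\square$

Write $\bar N=\binom m{n+1}q$. For $m\ge n^C$ with $C$ large, Lemma 4.1 gives
$$
\mathbb E\,\#\{\text{full sets of size }n+1-j\}\le n^{-j}\bar N\qquad(j\ge0).\tag{17}
$$
Here part (ii) of that lemma covers $j\le n/2$, and part (i) covers larger $j$.

**Theorem 5.2.** *There is a constant $C=C(\beta)$ such that the following hold as $n\to\infty$.*

*(i) If $m\ge n^C$, then $\frac12\bar N\exp(-n/\log^3n)\le N\le n\bar N$ with probability tending to one.*

*(ii) If $m\ge n^{C\log n}$, then $N/\bar N\to1$ in probability. In particular, for $\beta^2>2$,*
$$
N=(1+o_{\mathbb P}(1))\binom m{n+1}\beta^2\sqrt{\frac n{2\beta^2-4}}\;(2\pi\beta^2)^{-n/2}.
$$

**Proof.** The lower bounds follow from Lemmas 5.1 and 4.1(iii). By (17), $\mathbb EN=(1+o(1))\bar N$, and Markov's inequality gives the upper bound in (i). A nonnegative variable that has mean $1+o(1)$ and is at least $1-o_{\mathbb P}(1)$ converges to $1$ in probability. This proves (ii), and (11) gives the explicit formula. $\square$

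We can now answer the typicality question. Let $\operatorname{err}(\mathbf z)$ be the probability that $\mathbf z$ misclassifies a new sample.

**Theorem 5.3.** *Fix $\beta>0$, and let $n\to\infty$ with $m\ge n^C$, where $C=C(\beta)$ is large. Choose $(\mathbf z,\boldsymbol\alpha)$ uniformly among the locally nice pairs with $\mathbf w\ne0$. Then, in probability,*
$$
\operatorname{err}(\mathbf z)\to\Phi\Big(-\sqrt{(\beta^2-2)_+}\Big),\qquad\frac1{\|\mathbf w\|}\to\sqrt{(\beta^2-2)_+},
$$
$$
\frac{\|\boldsymbol\alpha\|_0}n\to1,\qquad\frac1m\sum_{i=1}^m\ell_{0/1}\big(1-y_i(\langle\mathbf w,\mathbf x_i\rangle+b)\big)\to\frac12.
$$

**Proof.** Fix $\delta$ and $F$. We first show that all but a fraction $o_{\mathbb P}(1)$ of the full sets are typical and have size at least $n+1-n/\log^3n$.

If $m\ge n^{C\log n}$, then (17) and Proposition 4.4 show that the expected number of exceptions is $o(\bar N)$. Markov's inequality and Theorem 5.2(ii) prove the claim.

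Otherwise $\log m\le C\log^2n$. With probability tending to one, all $m$ scores then lie in $[-C_1\log n,C_1\log n]$ for a suitable $C_1$. By (17) and Proposition 4.4, the expected number of exceptions on this event is at most
$$
\bar N\big(2e^{-n/\log^2n}+ne^{-cn/\log n}\big)=o\big(\bar Ne^{-n/\log^3n}\big).
$$
Markov's inequality and Theorem 5.2(i) prove the claim in this case.

The limits of $\|\boldsymbol\alpha\|_0/n$ and $1/\|\mathbf w\|$ follow at once. With $g=\beta\langle\boldsymbol\theta,\mathbf d\rangle$, we have
$$
\operatorname{err}(\mathbf z)=\tfrac12\Phi(\tau-g)+\tfrac12\Phi(-\tau-g),
$$
so (14) gives the limit of the error. A new sample violates the margin with probability
$$
\tfrac12\Phi(\tau+\varepsilon-g)+\tfrac12\Phi(-\tau+\varepsilon-g),
$$
which tends to $1/2$ by (14). The violation sets form a class of VC dimension $O(n)$, and $m/n\to\infty$. Their empirical frequencies therefore converge uniformly to their probabilities, which gives the last limit. $\square$

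**Remark 1.** Any $n+1$ samples with both labels determine a hyperplane through their margin equalities. By (2), its normal line is the kernel of $G$, which is uniformly distributed whatever $\beta$ is. The alignment with $\mathbf d$ in Theorem 5.3 is thus produced by the dual constraint $\boldsymbol\alpha\ge0$.

**Remark 2.** For $\beta^2>2$, the condition $\log m\ge C\log^2n$ in Theorem 5.2(ii) has the correct order. By (10), (12) and (13), the law of $(\mathbf y,\mathbf a)$ for a full sample of size $n+1$ is within $o(1)$ of $\mathsf R$ in total variation. With conditional probability $1-o(1)$, some $s_{y_i}a_i$ then exceeds $\frac12\log n$, and by (5) that sample has score below $-c\log n$. If $m\ge n^C$ and $\log m=o(\log^2n)$, then with high probability the data contain no such sample. Hence $N/\bar N\to0$ in probability in this range.

## 6 Implications for the Most Relevant Samples

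Following [1, Remark 7], let $r_i$ be the fraction of the $N$ locally nice pairs in which sample $i$ is a support vector. By Theorem 5.3, the average of the $r_i$ is $(1+o_{\mathbb P}(1))\,n/m$. Define
$$
\rho(t)=\sqrt{2\pi}\,\beta\,\exp\Big(1+\frac{t^2-\beta^2}2\Big)\,\Phi\Big(\frac{\beta^2-2-\beta t}{\sqrt2}\Big).
$$

**Theorem 6.1.** *Assume the conditions of Theorem 5.3, and let $\beta^2>2$.*

*(i) For a uniformly chosen pair, divide each positive multiplier by the average of the positive multipliers in its class. Over the support vectors, the joint empirical law of normalized multiplier and score converges weakly, in probability, to the law of*
$$
\Big(E,\ \beta+\frac{\sqrt2Z-E}\beta\Big).
$$

*(ii) Let $\mathcal I$ be a fixed interval of positive length. The average of $(m/n)\,r_i$ over the samples with score in $\mathcal I$ converges in probability to*
$$
\frac{\int_{\mathcal I}\rho(t)\phi(t-\beta)\,dt}{\int_{\mathcal I}\phi(t-\beta)\,dt}.
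$$

**Proof.** The proof of Theorem 5.3 shows that (15) holds with probability tending to one, for each $F$ and $\delta$. This is (i).

For (ii), note that
$$
\frac1n\sum_ir_i\mathbf 1\{y_i\langle\mathbf x_i,\mathbf d\rangle\in\mathcal I\}
$$
is the average, over all pairs, of $1/n$ times the number of support vectors with score in $\mathcal I$. The averaged quantity is bounded and $S$ has a continuous law. By (i), the displayed sum converges in probability to $\mathbb P(S\in\mathcal I)$.

Completing the square shows that $\sqrt2Z-E$ has density $e^{x+1}\Phi(-(x+2)/\sqrt2)$. Hence $S$ has density $\rho(t)\phi(t-\beta)$. Finally, the fraction of all samples with score in $\mathcal I$ converges to $\int_{\mathcal I}\phi(t-\beta)\,dt$. $\square$

**Remark 3.** In the four-point example of [1], the most relevant samples are the vertices of the convex hull. In the present model, the two extremes of a class behave in opposite ways. Far on the wrong side of the Bayes hyperplane, relevance is unbounded: $\rho(t)\to\infty$ as $t\to-\infty$. Far on the correct side it vanishes: $\rho(t)\to0$ as $t\to\infty$, because $\beta^2>2$. Closeness to the Bayes hyperplane does not imply high relevance either. Indeed, $\rho(0)\le\sqrt{2\pi}\,\beta e^{1-\beta^2/2}$, while at the class mean $\rho(\beta)\approx0.54\,\beta$.

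## 7 Conclusions

Local duality makes it possible to describe almost all local solutions of the 0/1-loss SVM on Gaussian data. Their accuracy undergoes a sharp transition at $\beta^2=2$, and above the transition their number, multipliers and support vectors have explicit asymptotics. Local optimality alone therefore does not account for accuracy close to the Bayes error. An algorithm that achieves such accuracy in this model selects from a vanishing fraction of the local solutions.

Our proofs use isotropic Gaussian classes and $m\ge n^C$. The regime in which $m$ is proportional to $n$, and the effect of a general covariance, are not treated here.
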